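# Partial Message Exchange Reveals the Whole Network to a Single Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning (DFL) algorithms that exchange only random coordinates of the local models are commonly credited with better privacy than those that exchange whole models. This paper proves that the opposite can hold, by an exponential margin. We study the partial message exchange rule of Sha et al. with small step sizes and smoothed data. A single curious node, seeing only its own iterates, reconstructs the topology and every mini-batch gradient of every node within distance $r$. It knows neither the graph nor the coordinates sent on other links. For fixed protocol parameters, the number of rounds is polynomial in the model dimension and exponential only in $r$. On a bounded-degree expander with $m$ nodes, the whole network is therefore exposed in polynomial time, whereas full messages at the same precision expose only logarithmically many nodes. A second attack tolerates gradient noise and needs polynomially many rounds on every connected graph, provided that the curious node knows when its target received nothing.

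## I. Introduction

In DFL, nodes train a common model by averaging parameters with their neighbors. One attraction is that no participant occupies the position of a server, which sees every individual gradient. A distant node's update reaches an observer only after it has been blended with many others.

Partial messages appear to strengthen this protection. In the algorithm PaME of Sha et al. [1], a node receives a random subset of coordinates from some of its neighbors. It replaces each coordinate by the mean of the values received for it, and keeps its own value if none arrived. The privacy analysis in [1] concludes that reconstruction becomes harder because less is observed.

That comparison holds the hidden process fixed, but the masks also change the process. When only one neighbor sends a coordinate, the value is copied without being blended. A coordinate can thus leave the observer, visit a distant node, and come back carrying just the updates it collected on the way. We call this a *round trip*. We show that round trips can be recognized and decoded although their routes are secret, and that they give one node everything a server would see.

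### A. Related Work

*1) Partial messages as a defense:* The bound in [1] rescales the single-update reconstruction bounds of Liu et al. [2] by the observed fraction of a Jacobian. Splitting models into chunks is also a component of the defense in [3]. For full messages with added noise, privacy is known to improve with graph distance [4].

*2) Attacks on gossip:* Pasquini et al. [5] recover the gradient of a victim whose incoming models are visible to the attacker. The closest work is that of El Mrini et al. [6], who reach non-neighbors by solving the linear equations generated by a fixed, known gossip matrix. Yu et al. [7] use lattice methods to let colluding nodes attack secure aggregation. In our main result there is one attacker, and the mixing matrices are random and unknown.

*3) Random participation:* A server can separate slowly changing updates from sums over varying sets of clients [8], [9]. Our second attack brings this idea to a node that is arbitrarily far from its target.

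*4) Techniques:* Tracing a value backward in time is the classical duality of the voter model [10], used in [11] to bound disagreement. Reading labels from a hidden random walk is the theme of scenery reconstruction [12]. Our second attack is a likelihood-ratio estimator [13].

**Table I.** Reconstruction from mixed updates.

| Ref. | Attacker | Knowledge of the mixing | Recovered |
|---|---|---|---|
| [5] | neighbor | the victim's incoming models | that victim's gradient |
| [6] | one or more nodes | the fixed gossip matrix | values determined by the observed equations |
| [8] | server | participation counts | client updates |
| Theorem 1 | one node | none beyond protocol parameters | topology and all mini-batch gradients within distance $r$ |
| Theorem 3 | one node | the graph and the target's idle rounds | any target's mean gradient, under noise |

### B. Contributions

*a) Reconstruction with secret masks:* Theorem 1, the main result, holds on every connected graph. Its key step removes the round trips that were averaged on the way: each of them satisfies a short convex relation with two others that are not much rarer.

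*b) An exponential separation:* On expanders, replacing full messages by partial ones raises the number of exposed nodes from logarithmic to $m-1$ (Corollary 1). This holds for every fixed transmission rate in $(0,1)$.

*c) Reconstruction under noise:* One bit per round and coordinate about a target suffices to estimate its gradient from anywhere in the network (Theorem 3).

### C. Organization

Section II gives the model, Section III the attack, and Section IV the guarantees. Section V concludes and states the limitations. The proofs are in the Supplemental Material.

## II. Preliminaries

### A. Notation

Let $[m]=\{1,\dots,m\}$. The network $\mathrm G$ is a connected undirected graph on $[m]$. Node $i$ has neighbor set $N_i$ and degree $m_i\le\Delta$. The curious node is $o$, and the others are *honest*. The *level* of a node is its distance from $o$. Unit vectors are written $\mathbf e_\alpha$, and $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$.

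### B. Decentralized Federated Learning by Partial Messages

All nodes start from the same model $\mathbf w^0\in\mathbb R^n$. In round $k$, node $i$ selects $t_i\in[m_i]$ neighbors uniformly. Each of them sends it a fresh uniform subset of $s$ coordinates, called a *mask*. These choices are independent. Put $p=s/n$ and $t=\max_it_i$.

Fix a coordinate $\ell$ and omit it from the notation. Let $R_i^k$ be the set of neighbors that send it to $i$. The rule of [1] is

$$
\overline v_i^k=\begin{cases}\dfrac1{|R_i^k|}\displaystyle\sum_{j\in R_i^k}w_j^k,&R_i^k\ne\emptyset,\\ w_i^k,&R_i^k=\emptyset,\end{cases}
\qquad w_i^{k+1}=\overline v_i^k-\eta u_i^k,\tag{1}
$$

where $\eta u_i^k$ is the total local update of the round. We write $\overline v^k=\mathbf A_kw^k$. The matrices $\mathbf A_k$ are i.i.d. and row-stochastic, with independent rows.

Each honest node splits its data into $D$ fixed mini-batches. In round $k$ it uses one with an independent uniform index $\beta_i^k\in[D]$.

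A *state* is a pair $\alpha=(i,\beta)$ with $i\neq o$, and it has the level of $i$. The *state graph* $\mathrm H$ has the states and $o$ as vertices. Two distinct vertices are adjacent when their nodes are equal or adjacent in $\mathrm G$. A *geodesic* $\Gamma$ of length $h$ is a path of states with levels $1,\dots,h$. The empty geodesic ends at $o$.

### C. Threat Model

Node $o$ follows (1) and knows $\eta,p,D,\Delta,t$ and the tolerance $\varepsilon$ introduced below. In the main result it uses only its own $\mathbf w_o^k$ and $\overline{\mathbf v}_o^k$. Computing $\overline{\mathbf v}_o^k$ by secure aggregation therefore does not affect the attack.

## III. Reconstruction via Round Trips

### A. Algorithm Design

Consider the path $o-1-2$ with $\eta=1$ and constant updates $g_1=0.3$ and $g_2=1.1$. Suppose a coordinate is copied along $o\to1\to2\to1\to o$. It returns decreased by $y=2g_1+g_2=1.7$. If it rests for two more rounds at node 2, the decrease is $y'=2g_1+3g_2=3.9$. Both numbers recur over time. The identity $3y-y'=4g_1$ shows that they belong to a node behind node 1, and $(y'-y)/2=1.1$ is that node's update.

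To make this systematic, fix a radius $r\ge1$ and $\delta\in(0,1)$, and put

$$
\Lambda=\Big(\frac{2\Delta D}{p(1-p)}\Big)^{t},\qquad B=\Big\lceil\frac{n\Lambda^{2r+2}}{\delta}\Big\rceil,\qquad L_0=2r+1,\qquad\theta=12tL_0\varepsilon.\tag{2}
$$

Write $x\approx x'$ if $|x-x'|\le\theta$. Divide time into $J=2B^{12}$ blocks, starting at $k_\nu=1+(\nu-1)(L_0+1)$. The *readings* of the observer are

$$
Y_{\nu,L}=\big(w_o^{k_\nu}-\overline v_o^{\,k_\nu+L}\big)/\eta,\qquad\nu\in[J],\ L\in[L_0].\tag{3}
$$

**Algorithm 1 (Decoding one coordinate).**

1. *Collect.* For each $L$, let $\mathcal S_L$ contain one representative of each value of $Y_{\nu,L}$ that occurs, up to $\approx$, in at least two blocks. Define $\mathcal S_L^0$ likewise from the first $2B^2$ blocks.
2. *Prune.* Delete $y\in\mathcal S_L^0$ if $qy\approx y'+(q-1)y''$ for some $q\in\{2,\dots,t\}$ and $y',y''\in\mathcal S_L$ with $y'\not\approx y$. Let $\mathcal P_L$ be the set that remains.
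3. *Grow.* Start with $o$ and the empty geodesic, with $S_\emptyset=0$. For $h=0,\dots,r-1$, take each recorded geodesic $\Gamma$ of length $h$ and each $(y,y')\in\mathcal P_{2h+1}\times\mathcal P_{2h+3}$ with $3y-y'\approx S_\Gamma$.
   - If $y'-y\approx d_\alpha$ for a vertex $\alpha$ of level between $1$ and $h$, discard the pair.
   - Otherwise find the vertex $\alpha$ of level $h+1$ with $d_\alpha\approx y'-y$, or create one with $d_\alpha=y'-y$. Join it to the end of $\Gamma$. Record $\Gamma\alpha$ with $S_{\Gamma\alpha}=y+y'$ and with *signature* $y$.
4. *Join.* Let $\alpha\neq\alpha'$ have the same level $h$, and let $\Gamma,\Gamma'$ be the first geodesics recorded for them. Join them if $4y\approx S_\Gamma+S_{\Gamma'}+2d_\alpha$ for some $y\in\mathcal S_{2h+1}$.
5. Return the graph, with label $d_\alpha/2$ on $\alpha$.

### B. Linking the Coordinates

Algorithm 1 returns one anonymous graph per coordinate. They can be aligned because a node uses the same mini-batch for all coordinates. Block $\nu$ *shows* a vertex $\alpha$ of level $h$ if $Y_{\nu,2h-1}$ agrees, up to $\approx$, with the signature of a geodesic ending at $\alpha$.

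**Algorithm 2 (Linking).** For each $\ell\ne1$:

1. Form a bipartite *conflict graph* between the non-root vertices found for coordinates $1$ and $\ell$. Two vertices conflict if they have the same level and no block shows both.
2. Declare each connected component to be one node of the network.
3. Match each vertex with the unique vertex on the other side of its component with which it does not conflict.

## IV. Theoretical Analysis

### A. Assumptions and Setup

**Assumption 1.** There are vectors $\mathbf g_{i,\beta}\in\mathbb R^n$ such that $\|\mathbf u_i^k-\mathbf g_{i,\beta_i^k}\|_\infty\le\varepsilon$ for all $i\neq o$ and $k<T$.

The errors are otherwise arbitrary, and may include rounding. The assumption holds for PaME with small steps. Suppose that each round has $\kappa$ local steps on the chosen mini-batch, and that the $l$th step overall has size $1/(\sigma^0\gamma^lt_i)$, as in [1]. Suppose that on the unit $\ell_\infty$-ball around $\mathbf w^0$ the gradients are $\lambda$-Lipschitz and bounded by $U$, both in $\ell_\infty$, and that $\|\mathbf u_o^k\|_\infty\le U$.

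Put $\eta=\kappa/\sigma^0$ and assume $\eta UT\le1$. Averaging preserves boxes, so all iterates stay within $\eta UT$ of $\mathbf w^0$. Since $1-\gamma^{-l}\le l(\gamma-1)$, Assumption 1 holds with

$$
\mathbf g_{i,\beta}=\nabla f_i(\mathbf w^0;\beta)/t_i,\qquad\varepsilon=UT\big(\lambda\eta+\kappa(\gamma-1)\big).\tag{4}
$$

Large $\sigma^0$ and $\gamma$ close to 1 are also the choices made in the stationarity analysis of [1].

**Assumption 2.** The array $\mathbf g$ is independent of all selections, masks and indices. Each entry has density at most $1/\tau$ given the other entries.

This is the usual smoothed model [14]. It holds for an arbitrary array after independent perturbations of size about $\tau$.

**Assumption 3.** Let $\mathcal H_k$ be generated by $\mathbf g$, all selections, masks and honest indices, all models up to time $k$, and the honest models at time $k+1$. Given $\mathcal H_k$, each coordinate of $\mathbf u_o^k$ has density at most $1/\tau$.

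This concerns only the observer's own stochastic gradient. The observer can ensure it by adding independent mean-zero uniform noise of width $\tau$.

### B. Reconstruction with Secret Masks

**Theorem 1.** *Let $0<s<n$, and let Assumptions 1–3 hold with $T=B^{13}$ and $0<\varepsilon\le\tau B^{-70}$. With probability at least $1-\delta$, the following statements hold and the algorithms use $B^{O(1)}$ arithmetic operations.*

1) *For every coordinate $\ell$, Algorithm 1 returns, up to a root-preserving isomorphism, the subgraph of $\mathrm H$ induced by the levels at most $r$. The label of each state $\alpha$ is within $(2r+1)\varepsilon$ of $g_{\alpha,\ell}$.*

2) *Suppose also that $D\ge3$, $2\le s\le n-2$, and $t_i\ge\min\{2,m_i\}$ for all $i$. Then Algorithm 2 returns the ball of radius $r$ around $o$ in $\mathrm G$, up to the names of the nodes. For each honest node $i$ in it, it returns all vectors $\mathbf g_{i,1},\dots,\mathbf g_{i,D}$, in some order, with $\ell_\infty$-error at most $(2r+1)\varepsilon$.*

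For example, in logistic regression started at $\mathbf w^0=\mathbf 0$, the sample $(\mathbf a,b)$ has gradient $(\frac12-b)\mathbf a$. With mini-batches of size one, the observer obtains every feature vector in the ball up to a scalar factor.

### C. Comparison with Full Messages

The next statement provides the baseline. It is an elementary finite-precision counterpart of the observability argument in [6].

**Theorem 2.** *Let $\mathrm G$ be $\Delta$-regular, and let the nontrivial eigenvalues of its random-walk matrix have modulus at most $\zeta<1$. Let the entries of $\mathbf g$ be independent Gaussians of variance one. Let $\mathbf u_i^k$, for $i\ne o$, be $\mathbf g_{i,\beta_i^k}$ plus independent uniform noise on $[-\varepsilon,\varepsilon]^n$. Take $s=n$, $t_i=\Delta$, and an integer $K\ge1$ with*

$$
\zeta^K\le\frac{\delta(1-\zeta)\varepsilon}{nm^{3/2}T}.
$$

*Let the observer know $\mathrm G$, see its neighbors' models for $T$ rounds, and choose its own updates freely. Then, for all $i$ outside a set of at most $2(\Delta+1)K+2$ nodes, every estimator $\widehat g$ of any entry $g_{i,\beta,\ell}$ satisfies*

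$$
\mathbb P\big(|\widehat g-g_{i,\beta,\ell}|\le x\big)\le2x\sqrt D+\delta\qquad\text{for all }x>0.
$$

**Corollary 1.** *Fix $\Delta\ge3$, $D\ge3$, $\zeta<1$, $p\in(0,1)$ and $\delta\in(0,1)$. Take the graphs, data and updates of Theorem 2, with $t_i=\Delta$. There are $T=(mn)^{O(1)}$ and $\varepsilon=(mn)^{-O(1)}$ such that:*

1) *if $s=pn\in[2,n-2]$, one node recovers all mini-batch gradients of all $m-1$ other nodes to accuracy $1/(mn)$, in polynomial time and with probability at least $1-\delta$;*

2) *if $s=n$, the bound of Theorem 2 holds for all but $O(\log(mn))$ nodes.*

This is consistent with the data-processing inequality, because the run with partial messages is not a function of the full messages that $o$ would have received.

### D. Reconstruction under Noise

Honest nodes can violate Assumption 1 by adding continuous noise. This alone does not hide their gradients from an observer that knows the masks, for instance because they come from a shared seed.

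Let $\varrho_i=(1-p)^{t_i}$ and $\mathbf M=\mathbb E\mathbf A_k$. Let $\pi$ be the stationary law of $\mathbf M$. Choose $K\ge1$ with $(\mathbf M^K)_{ij}\ge\pi_j/2$ for all $i,j$. We show in the proof that

$$
\pi_i\ge p/m^2,\qquad\text{and that}\quad K=\big\lceil\big(m^3/p+(1-p)^{-t}\big)\ln(2m^2/p)\big\rceil\ \text{ suffices.}\tag{5}
$$

Fix a target $i$ and a coordinate. Put $\chi^k=\mathbf 1\{R_i^k=\emptyset\}$ and $x_j^k=(w^0-w_j^k)/\eta$. An observer that knows $\mathbf M$ and the bits $\chi^k$ can compute

$$
\widehat g_i=\frac{x_o^T}{T}+\frac1{T\varrho_i(\mathbf M^K)_{oi}}\sum_{k=0}^{T-1}(\chi^k-\varrho_i)\big(x_o^{k+K+1}-x_o^k\big).\tag{6}
$$

**Theorem 3.** *Let $0<s<n$, and let $\mathcal F_k$ be the history before round $k$, of which $\mathbf A_k$ is independent. Suppose that there are numbers $\overline g_j$ such that, for all nodes $j$ and all $k<T+K$,*

$$
\|u_j^k\|_{L^2}\le U,\qquad\big|\mathbb E[u_j^k\mid\mathcal F_k,\mathbf A_k]-\overline g_j\big|\le\varepsilon.
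$$

*Then, on every connected graph and for every target $i$,*

$$
\|\widehat g_i-\overline g_i\|_{L^2}\le\frac{256\,mK^{3/2}U}{\varrho_i\pi_i\sqrt T}+\frac{10K\varepsilon}{\pi_i}.
$$

Assumptions 1–3 are not used here. The bound diverges as $p\to1$, when idle rounds disappear.

## V. Conclusion

Sending fewer coordinates can reveal exponentially more nodes, because random masks replace blending by copying. A privacy analysis of partial message exchange must therefore account for its effect on the dynamics as well as on the observations.

The results are asymptotic, and no experiments are reported. The exponents in Theorem 1 are not optimized and demand far more than double precision. Both attacks require the gradients to change little during the observation window. The case in which the masks are secret and the honest nodes also add substantial continuous noise remains open.

---

# Supplemental Material

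## I. Proof of Theorem 1

### A. Some Facts

From (2) we have $\Lambda\ge8$, $B\ge4096$ and $25tL_0\le B$. Since $t\le\Delta$, also $Q:=(t!)^{L_0+1}\le B$. The number of geodesics of length at most $r$ is at most $B$.

For $R\subseteq N_i$ with $|R|=q\le t_i$,

$$
\mathbb P(R_i^k=R)=\frac{t_i(t_i-1)\cdots(t_i-q+1)}{m_i(m_i-1)\cdots(m_i-q+1)}\,p^q(1-p)^{t_i-q}.
$$

Consequently,

$$
\mathbb P(R_i^k=R)\ge D/\Lambda\ \text{ if }|R|\le1,\qquad\mathbb P(R_i^k=R')\ge\mathbb P(R_i^k=R)/\Lambda\ \text{ if }R'\subseteq R.\tag{7}
$$

Fix a coordinate, a block starting at $k$, and $L\le L_0$. Define the probability vectors

$$
\omega_a=\mathbf e_o^\top\mathbf A_{k+L}\cdots\mathbf A_{k+a}\quad(0\le a\le L),\qquad\omega_{L+1}=\mathbf e_o^\top.
$$

Their entries are multiples of $1/Q$. Unrolling (1) gives

$$
\overline v_o^{\,k+L}=\sum_j\omega_0(j)w_j^k-\eta\sum_{a=1}^L\sum_j\omega_a(j)u_j^{k+a-1}.\tag{8}
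$$

The reading is a *round trip* if $\omega_0(o)=1$ and $\omega_a(o)=0$ for $1\le a\le L$. Its *vector*, indexed by states, is

$$
\mathbf c=\sum_{a=1}^L\sum_{j\ne o}\omega_a(j)\,\mathbf e_{(j,\beta_j^{k+a-1})}.
$$

Write $g=(g_{\alpha,\ell})_\alpha$. By (8) and Assumption 1, a round trip satisfies

$$
|Y_{\nu,L}-\langle\mathbf c,g\rangle|\le L_0\varepsilon.\tag{9}
$$

Let $\mu_L(\mathbf c)$ be the probability of a round trip of length $L$ with vector $\mathbf c$. This event depends only on the *configuration* of the block, meaning its sets $R_j^{k'}$ and indices $\beta_j^{k'}$. Different blocks have i.i.d. configurations.

A *walk* is a sequence of states that starts at level 1 and whose consecutive terms are equal or adjacent. It is a *tour* if it also ends at level 1. The vector of the walk $\alpha_1,\dots,\alpha_L$ is $\sum_a\mathbf e_{\alpha_a}$. We write $\boldsymbol\sigma_\Gamma$ for the vector of a geodesic $\Gamma$. Three facts will be used.

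- **(F1)** The vector of a round trip is a convex combination of vectors of tours of length $L$. Indeed, $\omega_a$ is the law at time $a$ of the chain that starts at $o$ at time $L+1$ and moves backward by the matrices $\mathbf A_{k'}$. Each of its trajectories gives a tour.
- **(F2)** Every tour vector has $\mu_L\ge\Lambda^{-(L+1)}\ge1/B$. To produce it, prescribe $L+1$ sets of size at most one and $L$ indices, and apply (7).
- **(F3)** The $a$th term of a tour of length $L$ has level at most $\min\{a,L+1-a\}$.

### B. Key Lemmas

**Lemma 1 (Splitting).** *Suppose $\mu_L(\mathbf c)>0$ and $\mathbf c$ is not a tour vector. Then there are $q\in\{2,\dots,t\}$ and vectors $\mathbf c'\neq\mathbf c$ and $\mathbf c''$ with*

$$
q\mathbf c=\mathbf c'+(q-1)\mathbf c'',\qquad\min\{\mu_L(\mathbf c'),\mu_L(\mathbf c'')\}\ge B^{-4}\mu_L(\mathbf c).
$$

*Proof.* Take a configuration that gives a round trip with vector $\mathbf c$. Call the site $(j,a)$ *active* if $\omega_a(j)>0$. For $a\ge1$, its *parents* are the sites $(i,a-1)$ with $i\in R_j^{k+a-1}$, or the single site $(j,a-1)$ if that set is empty. Parents of active sites are active.

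Put $\mathbf c(o,0)=\mathbf 0$. For an active site with $1\le a\le L$, let $\mathbf c(j,a)$ be the mean of its parents' vectors plus $\mathbf e_{(j,\beta_j^{k+a-1})}$. The mean over the parents of $(o,L+1)$ is then $\mathbf c$.

If the parents of every active site carried equal vectors, induction on $a$ would show that $\mathbf c$ is a tour vector. Hence there is an active site $(j,a)$ whose parents' vectors are not all equal. Choose one with $a$ minimal. Put $R=R_j^{k+a-1}$ and $q=|R|\ge2$. By minimality, for each $i\in R$ the vector $\mathbf c(i,a-1)$ is that of a walk of length $a-1$ ending at node $i$. Let $\overline{\mathbf c}$ be the mean of these vectors, and choose $i_0\in R$ with $\mathbf c(i_0,a-1)\ne\overline{\mathbf c}$.

Modify the configuration by replacing $R$ with $\{i_0\}$, or with $R\setminus\{i_0\}$. The set of active sites can only shrink, so both modifications are round trips. The weights at times at least $a$ are unchanged. The new vectors are therefore

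$$
\mathbf c'=\mathbf c+\omega_a(j)\big(\mathbf c(i_0,a-1)-\overline{\mathbf c}\big),\qquad\mathbf c''=\mathbf c-\frac{\omega_a(j)}{q-1}\big(\mathbf c(i_0,a-1)-\overline{\mathbf c}\big).
$$

They satisfy the required identity, and $\mathbf c'\ne\mathbf c$.

It remains to bound the probabilities. Assign to the configuration a *type*, consisting of $a$, $q$, $j$, $\omega_a(j)$ and the list of $q$ walks, with the walk for $i_0$ first. The type and $\mathbf c$ determine $R$, $i_0$, $\mathbf c'$ and $\mathbf c''$.

There are at most $(2\Delta D)^{tL}\le\Lambda^L$ lists for given $a$ and $q$, and then at most $\Delta$ choices of $j$. Since $t\Delta\le\Lambda$, the number of types is at most $L\cdot Q\cdot\Lambda^{L+1}\le B^3$. Some type thus has probability at least $B^{-3}\mu_L(\mathbf c)$. On configurations of this type each modification is injective, and by (7) it reduces probability by a factor of at most $\Lambda\le B$. ∎

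**Lemma 2 (Edges between levels).** *Let $\Gamma$ be a geodesic of length $h\ge0$.*

1) *If $\Gamma\alpha$ is a geodesic and $b\in\{1,3\}$, then $2\boldsymbol\sigma_\Gamma+b\mathbf e_\alpha$ is a tour vector. It is an extreme point of the convex hull of the tour vectors of length $2h+b$.*

2) *Let $\mathbf c,\mathbf c'$ be tour vectors of lengths $2h+1$ and $2h+3$ with $3\mathbf c-\mathbf c'=4\boldsymbol\sigma_\Gamma$. Then $\mathbf c=2\boldsymbol\sigma_\Gamma+\mathbf e_\alpha$ and $\mathbf c'=2\boldsymbol\sigma_\Gamma+3\mathbf e_\alpha$ for some state $\alpha$. Either $\alpha$ has level at most $h$, or $\Gamma\alpha$ is a geodesic.*

*Proof.* 1) Follow $\Gamma$, spend $b$ steps at $\alpha$, and return along $\Gamma$. This is a tour with the stated vector. Suppose the vector is a convex combination of tour vectors with positive weights. Each of these tours is supported on $\Gamma\alpha$. By (F3) it visits $\alpha$ at most $b$ times, hence exactly $b$ times. It then visits each lower level exactly twice, so it has the same vector.

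2) Put $\mathbf x=\mathbf c-2\boldsymbol\sigma_\Gamma$, so that $\mathbf c'=2\boldsymbol\sigma_\Gamma+3\mathbf x$. Since $\mathbf c'\ge0$ and $\boldsymbol\sigma_\Gamma$ has entries in $\{0,1\}$, every entry of $\mathbf x$ is at least $-2/3$. The entries are integers with sum one. Hence $\mathbf x=\mathbf e_\alpha$.

By (F3), $\alpha$ has level at most $h+1$. If equality holds, $\alpha$ is the middle term of the tour with vector $\mathbf c$. For $h\geq1$, the preceding term has level $h$, so it is the last state of $\Gamma$. For $h=0$, $\alpha$ is adjacent to $o$. ∎

**Lemma 3 (Edges within a level).** *Let the geodesics $\Gamma,\Gamma'$ of length $h\le r$ end at $\alpha\ne\alpha'$, and put $\mathbf c=\boldsymbol\sigma_\Gamma+\boldsymbol\sigma_{\Gamma'}+\mathbf e_\alpha$. If $\alpha$ and $\alpha'$ are adjacent, then $\mathbf c$ is a tour vector. Otherwise $\mu_{2h+1}(\mathbf c)=0$.*

*Proof.* In the adjacent case, follow $\Gamma$, repeat $\alpha$, and return along $\Gamma'$.

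Otherwise the nodes $j,j'$ of $\alpha,\alpha'$ are distinct and non-adjacent. Suppose a round trip has vector $\mathbf c$. Its mass at level $h$ is 3. By (F3), every trajectory of the backward chain is at level $h$ at times $h,h+1,h+2$. This determines its level at all other times.

The support of $\mathbf c$ contains at most two nodes per level. Each active site therefore has at most two parents, and all weights $\omega_a(\cdot)$ are dyadic rationals. No trajectory can move between $j$ and $j'$ during the three middle times, so $c_\alpha=3\omega_h(j)$. But $c_\alpha=2$, and $2/3$ is not dyadic. ∎

**Lemma 4 (Good event).** *For each coordinate $\ell$, the following hold together with probability at least $1-1/B$.*

- **(E1)** *If $Y_{\nu,L}\approx Y_{\nu',L}$ with $\nu\ne\nu'$, then both readings are round trips.*
- **(E2)** *For round trips $y_1,\dots,y_5$ with vectors $\mathbf c_1,\dots,\mathbf c_5$, and integers $z_b$ with $\sum|z_b|\le12t$, we have $\sum z_by_b\approx0$ if and only if $\sum z_b\mathbf c_b=\mathbf 0$.*
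- **(E3)** *Among the first $2B^2$ blocks, every vector with $\mu_L\ge B^{-1}$ occurs at least twice, and no vector with $\mu_L<B^{-7}$ does. Among all blocks, every vector with $\mu_L\ge B^{-11}$ occurs at least twice.*
- **(E4)** *Assume $\ell\neq1$ and the conditions of Theorem 1, part 2. Let $\alpha,\alpha'$ have the same level $h\le r$, and be equal or belong to different nodes. Then some block has round trips of length $2h-1$ in coordinates $1$ and $\ell$, with vectors $2\boldsymbol\sigma_\Gamma-\mathbf e_\alpha$ and $2\boldsymbol\sigma_{\Gamma'}-\mathbf e_{\alpha'}$ respectively, for geodesics $\Gamma,\Gamma'$ ending at $\alpha,\alpha'$.*

*Proof.* Put $\xi=4\theta Q/\tau$. Since $\theta\le B\varepsilon/2$, we have $\xi\le2B^{-68}$.

*(E1).* Condition on all configurations. Consider a reading that starts at $k$ and is not a round trip. Substitute $w_o^k=\overline v_o^{\,k-1}-\eta u_o^{k-1}$ in (3) and (8). The coefficient of $u_o^{k-1}$ is $\omega_0(o)-1$, and that of $u_o^{k+a-1}$ is $\omega_a(o)$. These are not all zero. Let $u_o^{k^*}$ be the last update with a nonzero coefficient $\vartheta$, so $|\vartheta|\ge1/Q$. By Assumption 1, the reading is within $L_0\varepsilon$ of $\vartheta u_o^{k^*}+Z$, where $Z$ is $\mathcal H_{k^*}$-measurable.

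Now take two readings of length $L$ from different blocks, not both round trips. If the later one is not a round trip, apply the above to it. The earlier one is then $\mathcal H_{k^*}$-measurable. Otherwise apply the above to the earlier one. By (9), the later one is within $L_0\varepsilon$ of an $\mathcal H_{k^*}$-measurable number.

In both cases Assumption 3 bounds the probability of $\approx$ by $2(\theta+2L_0\varepsilon)Q/\tau\le\xi$. There are at most $4B^{25}$ pairs, so (E1) fails with probability at most $B^{-3}$.

*(E2).* By (9), $\sum z_by_b$ is within $\theta$ of $\langle\mathbf v,g\rangle$, where $\mathbf v=\sum z_b\mathbf c_b$. This settles the case $\mathbf v=\mathbf 0$. Otherwise some entry of $\mathbf v$ has modulus at least $1/Q$. Given the configurations, Assumption 2 yields $\mathbb P(|\langle\mathbf v,g\rangle|\le2\theta)\le\xi$. There are at most $(25tL_0J)^5\le32B^{65}$ choices of readings and integers. So (E2) fails with probability at most $64B^{-3}$.

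*(E3).* At most $L_0/\mu$ vectors have mass at least $\mu$. In $2M$ blocks, a given one is missing from the first or the second half with probability at most $2e^{-\mu M}$. The two occurrence claims thus fail with total probability at most $4B^{12}e^{-B}$.

For fixed $L$, two given blocks share a vector of mass below $B^{-7}$ with probability at most $B^{-7}$. The remaining claim therefore fails with probability at most $L_0\cdot2B^4\cdot B^{-7}\le2B^{-2}$.

*(E4).* Choose $\Gamma,\Gamma'$ with index 1 at all levels below $h$, and traverse each out and back. At any time the two tours are at the same level. If they are at the same node, they require the same index.

If they are at different nodes, the requirements for that time have probability at least $\Lambda^{-2}$ by (7). If they are at the same node $j$, then $j$ must select one or two prescribed neighbors. This has probability at least $\Delta^{-2}$, because $t_j\ge\min\{2,m_j\}$. Each of its $t_j$ incoming masks must also meet $\{1,\ell\}$ in a prescribed set. Since $2\le s\le n-2$, each does so with probability at least $p^2(1-p)^2/2$. Including the index, the probability is again at least $\Lambda^{-2}$.

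A block thus succeeds with probability at least $\Lambda^{-4h}\ge B^{-2}$. There are at most $B^2$ pairs of states, so (E4) fails with probability at most $B^2e^{-B}$.

The failure probabilities sum to less than $1/B$, since $B\ge4096$. ∎

### C. Proof of Theorem 1

With probability at least $1-n/B\ge1-\delta$, the events of Lemma 4 hold for all coordinates. Assume that they do.

1) By (E1), every collected value is a round trip. Every test in Algorithm 1 is an integer combination of at most five such readings, with coefficients of total modulus at most $12t$. By (E2), each test succeeds exactly when the corresponding identity between vectors holds.

By (E3), a vector in $\mathcal S_L^0$ has mass at least $B^{-7}$. If it is not a tour vector, Lemma 1 supplies two witnesses of mass at least $B^{-11}$. They belong to $\mathcal S_L$, so the vector is pruned. Thus $\mathcal P_L$ contains only tour vectors. Conversely, the vectors of Lemma 2, part 1, belong to $\mathcal S_L^0$ by (F2) and (E3). They survive pruning by (F1) and their extremality.

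We claim that stage $h$ of step 3 starts with exactly the states and geodesics up to level $h$. We also claim that $S_\Gamma$ corresponds to the vector $4\boldsymbol\sigma_\Gamma$, and $d_\alpha$ to $2\mathbf e_\alpha$. This is clear for $h=0$.

Assume it for $h$. By Lemma 2, part 2, each accepted pair has vectors $2\boldsymbol\sigma_\Gamma+\mathbf e_\alpha$ and $2\boldsymbol\sigma_\Gamma+3\mathbf e_\alpha$. Their difference is $2\mathbf e_\alpha$, so the pair is discarded exactly when $\alpha$ has level at most $h$. In the other case $\Gamma\alpha$ is a geodesic, and the two vectors sum to $4\boldsymbol\sigma_{\Gamma\alpha}$. By Lemma 2, part 1, every geodesic $\Gamma\alpha$ arises in this way. The claim follows, and all edges between consecutive levels are found.

Step 4 finds exactly the edges within levels, by Lemma 3, (F2) and (E3). Finally, (9) gives $|d_\alpha/2-g_{\alpha,\ell}|\le L_0\varepsilon$.

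2) Suppose block $\nu$ shows $\alpha=(j,\beta)$ of level $h$. By (E1) and (E2), its reading of length $2h-1$ is a round trip whose vector is positive at $\alpha$. By (F3), level $h$ is reached only at time $h$. Hence $\beta_j^{k_\nu+h-1}=\beta$. One block therefore never shows two different states of the same node, even in different coordinates. By (E4), all other pairs on a level are shown together.

The conflict graph is thus a disjoint union, over the nodes, of complete bipartite graphs $K_{D,D}$ from which the true matching has been removed. Each is connected because $D\ge3$. Algorithm 2 consequently identifies the nodes and aligns the states correctly. Contracting the states of each node gives the ball in $\mathrm G$.

All lists have at most $J$ elements, and at most $B$ geodesics are recorded per coordinate. The number of operations is therefore $B^{O(1)}$. ∎

## II. Proofs of the Remaining Results

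### A. Proof of Theorem 2

Here $\mathbf A_k=\mathbf P$, the symmetric random-walk matrix. Put $S=N_o\cup\{o\}$ and

$$
\mathcal U=\{\mathbf z\in\mathbb R^m:\ \mathbf 1^\top\mathbf z=0,\ \ (\mathbf P^a\mathbf z)_j=0\ \text{ for }j\in S,\ 0\le a<K\}.
$$

Its codimension is at most $d=(\Delta+1)K+1$.

Fix a coordinate and $\mathbf z\in\mathcal U$. Put $\mathbf y^k=\sum_{a<k}\mathbf P^a\mathbf z$. Let $\mathbf y_S^k$ agree with $\mathbf y^k$ on $S$ and vanish elsewhere. Then $\|\mathbf y_S^k\|_\infty\le\zeta^K\|\mathbf z\|/(1-\zeta)$. The vector $\widetilde{\mathbf y}^k=\mathbf y^k-\mathbf y_S^k$ vanishes on $S$ and satisfies

$$
\widetilde{\mathbf y}^{k+1}=\mathbf P\widetilde{\mathbf y}^k+\mathbf z+\boldsymbol\rho^k,\qquad\boldsymbol\rho^k=\mathbf P\mathbf y_S^k-\mathbf y_S^{k+1}.
$$

Row $o$ of the first identity gives $\rho_o^k=0$.

Subtracting $\eta\widetilde{\mathbf y}^k$ from a run produces another run with the same view. In the new run every $g_{i,\beta}$ is shifted by $z_i$, and the noise is shifted by $\boldsymbol\rho^k$. Shifting a uniform variable on $[-\varepsilon,\varepsilon]$ by $\rho$ costs at most $|\rho|/(2\varepsilon)$ in total variation. Shifting the data by $\mathbf z$ therefore changes the law of the view by at most

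$$
\frac{mT\zeta^K\|\mathbf z\|}{(1-\zeta)\varepsilon}.\tag{10}
$$

Let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathcal U$. For each $\ell$, form the vector of centered means $D^{-1}\sum_\beta(g_{i,\beta,\ell}-\mathbb Eg_{i,\beta,\ell})$, with entry 0 at $o$, and let $\mathbf z_\ell$ be its projection. Then $\mathbf z_\ell\sim\mathcal N(\mathbf 0,\boldsymbol\Pi/D)$. These vectors are independent of the array $g'_{i,\beta,\ell}=g_{i,\beta,\ell}-z_{\ell,i}$.

Sum (10) over $\ell$ and use $\mathbb E\|\mathbf z_\ell\|\le\sqrt m$. Generating the view from $\mathbf g'$ instead of $\mathbf g$ then changes its joint law with $\mathbf g$ by at most $\delta$. After this change, given the view and $\mathbf g'$, the entry $g_{i,\beta,\ell}$ is Gaussian with variance $\Pi_{ii}/D$.

Since $\sum_i(1-\Pi_{ii})\le d$, all but $2d$ nodes have $\Pi_{ii}\ge1/2$. For these nodes the conditional density is at most $\sqrt D$, which gives the bound. ∎

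### B. Proof of Corollary 1

If $\zeta^r<1/m$, then every entry of $\mathbf P^r$ is positive. So a ball of radius $r=O(\log m)$ is the whole graph, and $B=(mn)^{O(1)}$. Take $\tau=1$, $T=B^{13}$ and $\varepsilon=B^{-70}$, and let the observer add uniform noise of width one to its updates.

Part 1 follows from Theorem 1, since $B\ge mn$ and $(2r+1)\varepsilon\le1/B$. Part 2 follows from Theorem 2 with $K=O(\log(mn))$. ∎

### C. Proof of Theorem 3

*The mean matrix.* We have $M_{ii}=\varrho_i$ and $M_{ij}=(1-\varrho_i)/m_i$ for $j\in N_i$. Thus $\mathbf M$ is reversible, with $\pi_i=m_i/((1-\varrho_i)Z)$ and normalizing constant $Z\le m^2/p$. Each edge has conductance $1/Z$.

Cauchy–Schwarz along a path between a maximizer and a minimizer of a function shows that the spectral gap is at least $1/(mZ)$. The smallest eigenvalue is at least $-1+2(1-p)^t$. Let $\lambda_*$ be the largest modulus of a nontrivial eigenvalue. The spectral bound $|(\mathbf M^K)_{ij}/\pi_j-1|\le\lambda_*^K/\min_i\pi_i$ now gives (5).

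*Disagreement.* We have $x^{k+1}=\mathbf A_kx^k+u^k$ and $x^0=0$. Therefore

$$
x^k=\sum_{a=0}^{k-1}\boldsymbol\Phi_au^{k-1-a},\qquad\boldsymbol\Phi_a=\mathbf A_{k-1}\cdots\mathbf A_{k-a},
$$

and $\boldsymbol\Phi_a$ is independent of $u^{k-1-a}$.

Given the matrices, start independent backward chains at $j$ and $j'$. Let $\psi_a$ be the probability that they have not met within $a$ steps. By coupling, rows $j$ and $j'$ of $\boldsymbol\Phi_a$ are at $\ell_1$-distance at most $2\psi_a$.

Until they meet, the chains use different, independent rows. So $\mathbb E\psi_a$ is the corresponding probability for two independent $\mathbf M$-chains. From any starting points, these coincide after $K$ steps with probability at least $\sum_j\pi_j^2/4\ge1/(4m)$. Minkowski's inequality and $\psi_a^2\le\psi_a$ give

$$
\|x_j^k-x_{j'}^k\|_{L^2}\le2U\sum_{a\ge0}\Big(1-\frac1{4m}\Big)^{\lfloor a/K\rfloor/2}\le16mKU=:C.\tag{11}
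$$

Unrolling from time $k$ in the same way yields

$$
\|x_j^{k+a}-x_j^k\|_{L^2}\le C+aU\le2C\qquad(a\le K+1).\tag{12}
$$

*Conditional means.* Put $b=(\mathbf M^K)_{oi}\ge\pi_i/2$ and $Z^k=(\chi^k-\varrho_i)(x_o^{k+K+1}-x_o^k)$. Up to an error of at most $(K+1)\varepsilon$ in each entry,

$$
\mathbb E[x^{k+K+1}\mid\mathcal F_k,\mathbf A_k]=\mathbf M^K\mathbf A_kx^k+\sum_{a=0}^K\mathbf M^a\overline g.
$$

The bit $\chi^k$ has mean $\varrho_i$ and depends only on row $i$ of $\mathbf A_k$. That row equals $\mathbf e_i^\top$ when $\chi^k=1$. Hence

$$
\mathbb E[(\chi^k-\varrho_i)\mathbf A_k]=\varrho_i\mathbf e_i\mathbf e_i^\top(\mathbf I-\mathbf M).
$$

Using $\mathbb E|\chi^k-\varrho_i|\le2\varrho_i$, we obtain

$$
\big|\mathbb E[Z^k\mid\mathcal F_k]-\varrho_ib\,((\mathbf I-\mathbf M)x^k)_i\big|\le2\varrho_i(K+1)\varepsilon.
$$

On the other hand, $\mathbb E[x_i^{k+1}-x_i^k\mid\mathcal F_k]$ is within $\varepsilon$ of $\overline g_i-((\mathbf I-\mathbf M)x^k)_i$. The unknown term therefore cancels in

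$$
V^k=\frac{Z^k}{\varrho_ib}+x_i^{k+1}-x_i^k,
$$

and $|\mathbb E[V^k\mid\mathcal F_k]-\overline g_i|\le5K\varepsilon/b$.

*Fluctuations.* By (12), $\|V^k\|_{L^2}\le4C/(\varrho_ib)$. Since $V^k$ is $\mathcal F_{k+K+1}$-measurable, the variables $V^k-\mathbb E[V^k\mid\mathcal F_k]$ are orthogonal whenever their indices differ by more than $K$. Their mean over $k<T$ thus has norm at most $4C\sqrt{3K/T}/(\varrho_ib)$.

Finally, (6) can be written as $\widehat g_i=T^{-1}\sum_{k<T}V^k+(x_o^T-x_i^T)/T$. By (11),

$$
\|\widehat g_i-\overline g_i\|_{L^2}\le\frac{8C\sqrt K}{\varrho_ib\sqrt T}+\frac{5K\varepsilon}{b}.
$$

Substituting $C=16mKU$ and $b\ge\pi_i/2$ gives the stated bound. ∎
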